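# Quantile Regression Is Not a Small Linear Program in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile Regression (QR) fits $d$ coefficients to $n$ observations by minimizing a convex piecewise linear loss. Its standard linear program has $\Theta(n)$ variables even when $d=2$, so algorithms for fixed-dimensional linear programming do not apply to it. A function can, however, be written as a linear program in many ways. We ask whether some other program expresses the QR loss with a constant number of variables and nearly linearly many constraints.

The answer is no for every fixed $d\ge2$, already for Gaussian data. With high probability, every linear program with $m\le\ln n$ auxiliary variables that expresses the loss has at least $n^{1+(d-1)/m}/\mathrm{polylog}(n)$ constraints. Its coefficients may be arbitrary real numbers chosen after seeing the data, and it may make an inverse polynomial error. For fixed $m$, the bound extends to convex semialgebraic constraints. It also yields zonotopes with $n$ generators whose lifts to any fixed dimension have $n^{1+\Omega(1)}$ facets. For programs that accept case weights linearly, as the standard one does, we prove the tight worst-case bound $\Theta(n^d)$ for every fixed $m$.

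## 1 Introduction

Quantile Regression [12] estimates a conditional quantile of a response variable as a linear function of $d-1$ predictor variables. It is usually solved as a linear program (LP) with auxiliary variables for every residual. Its close relative, minimax regression, needs only one auxiliary variable and $2n$ constraints. Minimax regression can therefore be handed directly to the linear-time algorithms for LP in fixed dimension [4, 15].

Shetiya, Hasan, Asudeh and Das [21] observe that the size of the standard LP closes this route for QR, and they design geometric algorithms instead. Their observation concerns one particular LP. Others exist: a single auxiliary variable is enough if we allow $\mathcal O(n^d)$ constraints, and a few extra variables can reduce the size of a formulation drastically. This paper asks whether the obstacle is inherent:

> *Is there a constant $m=m(d)$ such that the QR loss can always be written as a linear program with $m$ auxiliary variables and $n\,\mathrm{polylog}(n)$ constraints?*

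### 1.1 Prior Work

The randomized algorithm of [21] takes expected time $\mathcal O(n^{d-1}\log^2 n)$. For median regression in fixed dimension, Zemel [24] had already obtained linear time. Both algorithms work on the sum of residuals directly, and neither produces a small LP.

Our question belongs to the theory of extended formulations [23], with the added requirement that the number of variables be bounded. We know of no earlier treatment of it for QR. Two general techniques apply. The first compares the number of faces of the program with the $\Theta(n^d)$ linear pieces of the loss. The second compares the number of coefficients of the program with the degrees of freedom of the data, as Fiorini, Rothvoß and Tiwary [6] and Padrol [16] do for generic polytopes. Neither gives a superlinear bound once $m$ is a large constant.

| Technique | Lower bound on the number of constraints |
|---|---|
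| Counting faces | $n^{\Theta(d/m)}$ for $m\ge d$ |
| Counting degrees of freedom [6, 16] | $\Omega(n/m)$ |

*Table 1: What earlier techniques give for $m$ auxiliary variables.*

Further related work is discussed in Appendix A.

### 1.2 Our Technical Contributions

Our first contribution settles the question for *weight-linear* programs, whose right-hand sides are weighted aggregates of the observations. For any fixed number of variables, such programs need $\Theta(n^d)$ constraints in the worst case.

Our second and main contribution is a superlinear lower bound for arbitrary programs. By Helly's theorem, the value of an LP with $m$ variables is determined by $m$ of its constraints. A program for the loss therefore behaves like a data structure that evaluates the loss with $m$ memory probes. We adapt the batch argument of Pătraşcu and Thorup [20] to this setting. Its usual last step counts bits, which is not possible when memory cells hold real numbers. We replace that step with a count of sign patterns and an anti-concentration inequality for the QR loss.

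Our third contribution carries the lower bound over to convex constraints and to lifts of zonotopes. We also show that a substantially smaller program would give a correspondingly small scheme for halfspace range sums.

| Programs with $m$ variables | Constraints | Reference |
|---|---|---|
| Grouped baseline | $\mathcal O(n^d/m^{d-1})$ | Lemma 2 |
| Weight-linear, fixed $m$, worst-case data | $\Omega(n^d)$ | Theorem 1 |
| Linear, $m\le\ln n$, random data | $\ge n^{1+(d-1)/m}/\mathrm{polylog}(n)$ | Theorem 2 |
| Convex semialgebraic, fixed $m$, random data | $\ge n^{1+(d-1)/m}/\mathrm{polylog}(n)$ | Theorem 3 |

*Table 2: The bounds proved in this paper.*

## 2 Preliminaries

The dimension $d\ge 2$ is fixed throughout. We write $z^+=\max(z,0)$, and $\|\cdot\|$ denotes the maximum norm. All proofs are in Appendix B.

### 2.1 Running Example

Take the observations $(0,0),(0,2),(1,1),(1,3)$ and the line $y=a+bx$. Up to an affine term, the loss is
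$$a^+ +(a-2)^+ +(a+b-1)^+ +(a+b-3)^+ .$$
One variable per term gives a program with four variables and eight constraints. Listing all linear pieces gives one variable and nine constraints. A better choice is to minimize $u_1+u_2$ subject to the six constraints
$$u_1\ge \max\{0,\ a,\ 2a-2\},\qquad u_2\ge\max\{0,\ a+b-1,\ 2(a+b)-4\}.$$
The saving comes from the repeated values of $x$. We want to know whether comparable savings are possible in general.

### 2.2 Reformulation Problem Definition

**Dataset and loss:** The observations are $(x_i,y_i)\in\mathbb R^{d-1}\times\mathbb R$, and $X_i=(1,x_i)$. For $\tau\in(0,1)$ and $\beta=(\beta_0,\dots,\beta_{d-1})$, the QR loss is
$$L_\tau(\beta)=\sum_{i=1}^n \Big[\tau\,(y_i-X_i\cdot\beta)^+ +(1-\tau)\,(X_i\cdot\beta-y_i)^+\Big] .$$

> **Programs.** An *$(m,N)$-program* is a linear program
> $$g(\beta)=\inf\{\,c_0(\beta)+c(\beta)\cdot u\ :\ u\in\mathbb R^m,\ \ a_p(\beta)\cdot u\ge h_p(\beta)\ \text{ for } p=1,\dots,N\,\}$$
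> whose entries are affine functions of $\beta$ with arbitrary real coefficients. It *expresses* a function $L$ *within $\varepsilon$ on $U$* if $|g-L|\le\varepsilon$ on all of $U$, or $|-g-L|\le\varepsilon$ on all of $U$. It expresses $L$ *exactly* if this holds with $\varepsilon=0$ and $U=\mathbb R^d$.

The definition covers primal formulations, where $\beta$ appears on the right-hand side. It also covers dual ones, where $\beta$ appears in an objective to be maximized. We place no limit on the time needed to find the program.

### 2.3 Other Useful Notations

**One-sided loss:** Let $F(\beta)=\sum_i (X_i\cdot\beta-y_i)^+$. The difference $L_\tau-F$ is affine in $\beta$ and can be absorbed into $c_0$. It therefore suffices to study $F$, and the results then hold for all $\tau$ at once.

**Ranges:** The *range* of $\beta$ is $I(\beta)=\{i: y_i<X_i\cdot\beta\}$. It is constant on each cell of the arrangement of the dual hyperplanes $X_i\cdot\beta=y_i$.

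**Subprograms:** For a set $C$ of constraints, $g_C$ is the value obtained by deleting all other constraints. We use the following standard consequence of Helly's theorem.

**Lemma 1.** *If $g(\beta)$ is finite, there is a set $T(\beta)$ of at most $m$ constraints such that $g_C(\beta)=g(\beta)$ whenever $C\supseteq T(\beta)$. This remains true when the constraints are arbitrary convex subsets of $\mathbb R^m$.*

**Sign patterns:** We also use the Warren bound [22] in the form of [14, Theorem 6.2.1]. If $S\ge P\ge2$, then $S$ polynomials of degree at most $D$ in $P$ real variables attain at most $(50DS/P)^P$ sign vectors in $\{-,0,+\}^S$.

## 3 Grouping Observations, and the Limits of Aggregation

### 3.1 The Grouped Baseline

The running example suggests splitting the observations into groups and spending one variable on each group.

**Lemma 2.** *For $1\le m\le n$, the function $F$ is expressed exactly by a program with $m$ variables and $\mathcal O(n^d/m^{d-1})$ constraints. If the $x_i$ take at most $m$ distinct values, then $n+m$ constraints suffice.*

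### 3.2 A Matching Bound for Weight-Linear Programs

The grouped programs continue to work when observations carry case weights. Call a program *weight-linear* if it has the form
$$\inf\{\,c_0(\beta,w)+c\cdot u\ :\ Au\ge h(\beta,w)\,\}$$
and its value is $\sum_i w_i(X_i\cdot\beta-y_i)^+$ for all $\beta$ and all $w\ge0$. Here $A$ and $c$ do not depend on $\beta$ or $w$, while $c_0$ and $h$ are affine in $\beta$ and linear in $w$. The standard LP has this form after its variables are scaled by the weights.

**Theorem 1.** *Let $s=(d-1)m+1$ and $n\ge s$. There is a dataset of at most $n$ observations, with $s$ distinct predictor vectors, for which every weight-linear program with $m$ variables has at least*
$$\frac{n^d}{(2d)^d\,s^{\,d(d+3)/2}}$$
*constraints.*

For $d=2$ and fixed $m$, the transition is abrupt. With $m$ distinct predictor values, $n+m$ constraints suffice. With $m+1$ values, a weight-linear program may need $\Omega(n^2)$.

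## 4 A Superlinear Lower Bound for Arbitrary Programs

An arbitrary program may be tailored to a single dataset, and its constraints need not correspond to sets of observations. The proof of Theorem 1 does not apply to such programs. Our main theorem does.

**Theorem 2.** *Let $\mu$ be a distribution on $\mathbb R^d$ whose density is bounded away from zero on some nonempty open set. There is a bounded set $U\subset\mathbb R^d$, depending only on $\mu$, such that $n$ independent observations from $\mu$ have the following property with probability $1-o(1)$. For every $\tau$ and every $1\le m\le\ln n$, each $(m,N)$-program that expresses $L_\tau$ within $n^{-4d-11}$ on $U$ satisfies*
$$N\ >\ \frac{n^{1+(d-1)/m}}{(\ln n)^{7d+6}} .$$

In particular, a program with $n\,\mathrm{polylog}(n)$ constraints needs $\Omega(\log n/\log\log n)$ variables. For $m=1$ the bound matches Lemma 2 up to logarithmic factors.

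The theorem does not depend on infinite precision in the data. Rounding all coordinates to multiples of $n^{-4d-13}$ changes $L_\tau$ on $U$ by $\mathcal O(n^{-4d-12})$. Hence the bound also holds for exact programs for the rounded data. When $\mu$ is uniform on a cube, these data have $\mathcal O(\log n)$ bits per coordinate.

### 4.1 Outline of the Approach

After a change of coordinates, $U=[0,1]^d$ and a constant fraction of the observations are uniform on the box
$$\mathcal B=[0,1]^{d-1}\times[-1,d+1].$$
We regard points of $U$ as queries and address three questions.

- *(Compression)* If the program is small, does a much smaller subprogram still answer many well-spread queries?
- *(Counting)* How many different vectors of answers can such a subprogram produce?
- *(Anti-concentration)* How likely is the true loss to be near one prescribed vector of answers?

Assume that $n$ is large, and set
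$$\ell=\ln n,\qquad \kappa=\lfloor (n/\ell^7)^{1/d}\rfloor,\qquad k=\kappa^d,\qquad \varepsilon=n^{-4d-10},$$
$$G=4\lceil \ell^5\rceil,\qquad J=\lceil k/(d\ell)\rceil,\qquad K=JG,\qquad E=3^d(2d+1)\,Gk .$$
Then $k\sim n/\ell^7$, $K=\Theta(n/\ell^3)$ and $E=\Theta(n/\ell^2)$.

The queries form the grid $Q=\{0,\frac1k,\dots,\frac{k-1}k\}^d$. Half-open cubes of side $1/\kappa$ divide $Q$ into $k$ *blocks* of $k^{d-1}$ queries each. A set $Y\subseteq Q$ is *spread* if $|Y|=K$ and
$$\sum_{q'\in Y\setminus\{q\}}\frac1{\|q-q'\|}\le E\qquad\text{for every } q\in Y .$$
We write $g|_Y$ for the vector $(g(q))_{q\in Y}$. All cubes below are axis-parallel.

### 4.2 The Three Steps

**Compression:** About $n/\ell^6$ constraints answer about $n/\ell^3$ spread queries.

**Lemma 3.** *Let $m\le\ell$ and $N\le n^{1+(d-1)/m}/\ell^{7d+6}$. If an $(m,N)$-program is finite on $Q$, then there are a set $C$ of at most $mk$ constraints and a spread set $Y$ such that $g_C|_Y=g|_Y$.*

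**Counting:** Such a subprogram has far fewer than $K$ coefficients. Its possible answers are therefore few, however large or precise the coefficients are.

**Lemma 4.** *Fix $m\le\ell$, a spread set $Y$, and a cube $\Gamma\subset\mathbb R^Y$ of side $n^2$. Consider all programs with $m$ variables and at most $mk$ constraints. Those of their vectors $g|_Y$ that lie in $\Gamma$ can be covered by $n^K$ cubes of side $\varepsilon$.*

**Anti-concentration:** On a spread set, the loss varies in at least $K/4$ independent directions.

**Lemma 5.** *Fix a constant $\alpha>0$ and a spread set $Y$. Let $F_1$ be the one-sided loss of $n_1\ge\alpha n/2$ independent uniform observations from $\mathcal B$. There is an event $\mathcal E_Y$ of probability $1-e^{-\Omega(n/\ell)}$, uniformly in $Y$, such that every cube $\Gamma\subset\mathbb R^Y$ of side $3\varepsilon$ satisfies*
$$\Pr\big[\,\mathcal E_Y\text{ and }F_1|_Y\in\Gamma\,\big]\le n^{-(d+2)K}.$$

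There are at most $n^{dK}$ spread sets, so a union bound completes the proof of Theorem 2.

### 4.3 Beyond Linear Programs for the Loss

**Convex constraints:** Fix $m$ and a semialgebraic set $\Sigma\subseteq\mathbb R^t\times\mathbb R^d\times\mathbb R^m$ whose fibers $\Sigma(\omega,\beta)\subseteq\mathbb R^m$ are convex. A *$\Sigma$-program* has an objective as before and constraints $u\in\Sigma(\omega_p,\beta)$, where $\omega_1,\dots,\omega_N\in\mathbb R^t$ are arbitrary. Examples are second-order cone constraints and linear matrix inequalities of bounded size.

**Theorem 3.** *For fixed $m$ and $\Sigma$, the conclusion of Theorem 2 holds for $\Sigma$-programs.*

**Zonotopes:** A zonotope with $n$ generators is a projection of the $n$-cube, which has $2n$ facets. No lift of bounded dimension comes close to this size.

**Corollary 1.** *For all large $n$ there is a zonotope $Z\subset\mathbb R^{d+1}$ with $n$ generators and the following property. If $Z$ is an affine image of a polyhedron in $\mathbb R^m$ defined by $N$ inequalities, and $m\le\ln n$, then $N>n^{1+(d-1)/m}/(\ln n)^{7d+6}$.*

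**Range searching:** For exact programs, the analogy with data structures becomes a reduction.

**Lemma 6.** *Suppose that $y_1,\dots,y_n$ are algebraically independent over the field generated by the coordinates of the $x_i$, and that an $(m,N)$-program expresses $F$ exactly. Then there are $(N+1)(m+1)(d+1)$ vectors in $\mathbb R^n$ such that the indicator vector of every range is a linear combination of at most $(m+1)^2(d+1)$ of them.*

Data with a density satisfy the independence hypothesis almost surely. For fixed $m$, an exact program with $N$ constraints thus lets every halfspace range sum be assembled from $\mathcal O(1)$ out of $\mathcal O(N)$ stored linear forms.

## 5 Final Remarks

The QR loss has no formulation of nearly linear size in fixed dimension, even when convex semialgebraic constraints and a small error are allowed. This is a statement about formulations and not about running time. Together with [24], it shows that median regression can be solved in linear time although its loss has no linear-size LP with a bounded number of variables.

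For weight-linear programs with fixed $m$, our bound is tight. For arbitrary programs with $m\ge2$, we have not determined the exponent, which lies between $1+(d-1)/m$ and $d$. By Lemma 6, stronger lower bounds for halfspace range sums with real coefficients would narrow this gap. We also do not know whether $\mathrm{polylog}(n)$ variables and $n\,\mathrm{polylog}(n)$ constraints suffice.

# Appendix

## A Related Work

Counting arguments for extended formulations appear in [6, 16]. Kwan, Sauermann and Zhao [11] study lifts of low-dimensional polytopes when the dimension of the lift is unrestricted. Gillis and Glineur [7] study nonnegative factorizations with a rank restriction on one factor.

Lemma 3 adapts the batch argument of Pătraşcu and Thorup [20], which is closely related to cell sampling [13, 17]. Pătraşcu [18, 19] used that argument to show that planar orthogonal range counting in constant time needs space $n^{1+\Omega(1)}$. This is the closest analogue of Theorem 2 that we know. In general, much stronger static lower bounds are known to have consequences for matrix rigidity [5]. The use of sign patterns in Lemma 4 follows Goldberg and Jerrum [8].

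Theorem 1 reduces weight-linear programs to the semigroup model of range searching. Strong lower bounds in that model are due to Chazelle [3], to Brönnimann, Chazelle and Pach [2], and to Arya, Mount and Xia [1]. We use an elementary grid instead, which loses no logarithms for fixed $m$. Background on extended formulations can be found in [10], and an earlier linear-time algorithm for the planar median regression problem in [9].

## B Proofs of Theorems and Lemmas

### Proof of Lemma 1

Let $\theta<g(\beta)$. The $N$ constraint sets and the set $\{u:c_0(\beta)+c(\beta)\cdot u\le\theta\}$ have no common point. By Helly's theorem, some subfamily of at most $m+1$ of these sets has no common point. The constraints alone are feasible, so this subfamily includes the last set. Hence $g_T(\beta)\ge\theta$ for some $T$ with $|T|\le m$.

There are finitely many sets $T$, so one of them works for every $\theta<g(\beta)$. For $C\supseteq T$ we then have $g(\beta)\le g_T(\beta)\le g_C(\beta)\le g(\beta)$. ∎

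### Proof of Lemma 2

Split the observations into $m$ groups of size at most $\lceil n/m\rceil$. For each cell of the dual arrangement of group $j$, let $I$ be its range within that group, and impose
$$u_j\ge\sum_{i\in I}(X_i\cdot\beta-y_i).$$
Each right-hand side is at most the one-sided loss of the group. Equality holds when $\beta$ lies in the closure of the cell. Hence $\min\sum_ju_j=F(\beta)$.

Each group has $\mathcal O((n/m)^d)$ cells, which gives the first bound. For the second, group by predictor value. A group of size $n_j$ then consists of parallel hyperplanes and has at most $n_j+1$ cells. ∎

### Proof of Theorem 1

**Ranges are unions of few sets.** Consider a weight-linear program for any dataset, and let $\Lambda=\{\lambda\ge0:A^{T}\lambda=c\}$. By LP duality, for all $\beta$ and all $w\ge0$,
$$\sum_iw_i(X_i\cdot\beta-y_i)^+=\max_{\lambda\in\Lambda}\sum_iw_i\,\varphi_i(\lambda,\beta),\qquad \varphi_i(\lambda,\beta)=c_0(\beta,e_i)+\lambda\cdot h(\beta,e_i).$$
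Taking $w=e_i$ shows that $\varphi_i(\lambda,\cdot)$ is an affine minorant of $(X_i\cdot\beta-y_i)^+$ for every $\lambda\in\Lambda$. Let $\gamma_i(\lambda)$ be its coefficient of $\beta_0$. This is an affine function of $\lambda$. Letting $\beta_0\to-\infty$ shows that $\gamma_i\ge0$ on $\Lambda$.

Let $\beta$ lie on no dual hyperplane, and take $w=(1,\dots,1)$. Choose an optimal basic solution $\lambda^\beta$, which has at most $m$ nonzero entries. Every minorant $\varphi_i(\lambda^\beta,\cdot)$ is tight at $\beta$, and hence tangent there. So $\gamma_i(\lambda^\beta)$ equals $1$ for $i\in I(\beta)$ and $0$ otherwise. In particular, a point $\beta$ with empty range gives some $\lambda^0\in\Lambda$ at which all $\gamma_i$ vanish.

For each constraint $p$, define
$$S_p=\{\,i:\ \gamma_i(\lambda)>0\text{ for all }\lambda\in\Lambda\text{ with }\lambda_p>0\,\}.$$
We claim that $I(\beta)$ is the union of the sets $S_p$ with $\lambda^\beta_p>0$. Each of these sets lies in $I(\beta)$ by definition.

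Suppose that some $i\in I(\beta)$ lies in none of them. For each $p$ in the support of $\lambda^\beta$, pick a point of $\Lambda$ with $\lambda_p>0$ and $\gamma_i=0$. Let $\bar\lambda$ be the average of these points and $\lambda^0$. Then $\gamma_i(\bar\lambda)=0$, and the support of $\bar\lambda$ contains that of $\lambda^\beta$. For small $\zeta>0$, the point $\bar\lambda+\zeta(\bar\lambda-\lambda^\beta)$ therefore lies in $\Lambda$. It has $\gamma_i=-\zeta<0$, a contradiction.

**The dataset.** Let $H=\lfloor n/s\rfloor\ge n/(2s)$. For $t=1,\dots,s$, *column* $t$ consists of the observations with $x=(t,t^2,\dots,t^{d-1})$ and $y\in\{0,\dots,H-1\}$.

Consider the polynomials $f(t)=\sum_{j<d}f_jt^j$ with integer coefficients $0\le f_j<H/(ds^j)$. There are at least $H^d/(d^ds^{d(d-1)/2})$ of them. The graph of each passes through one observation in every column.

For $\beta=(f_0+\frac12,f_1,\dots,f_{d-1})$, the range $I(\beta)$ consists of the observations with $y\le f(t)$. It is a union of at most $m$ sets $S_p$. Since $s>(d-1)m$, one of these sets contains $d$ observations on the graph of $f$. Since $S_p\subseteq I(\beta)$, these are the highest members of $S_p$ in their columns.

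So $p$ and a choice of $d$ columns determine $f$ by interpolation. This gives $Ns^d\ge H^d/(d^ds^{d(d-1)/2})$, and the theorem follows. ∎

### Proof of Lemma 3

Call a block *rich* for $C$ if at least $G$ of its queries satisfy $T(q)\subseteq C$. We first find a set $C$ with $|C|\le mk$ and at least $J$ rich blocks. If $N\le mk$, take all constraints. Assume from now on that $N>mk$.

A *batch* is a choice of one query from each block. There are $k^{(d-1)k}$ batches. Assign to each batch a set of exactly $mk$ constraints that contains $T(q)$ for all its queries $q$. There are at most $(eN/(mk))^{mk}$ such sets. Let $C$ be the set assigned most often, and let $A_j$ consist of the queries in block $j$ with $T(q)\subseteq C$. Every batch assigned to $C$ lies in $\prod_jA_j$, so
$$\prod_{j=1}^k|A_j|\ \ge\ \Big(k^{d-1}\Big(\frac{mk}{eN}\Big)^{m}\Big)^{k}.$$

Since $k\ge n/(2\ell^7)$ and $1+(d-1)/m\le d$, the hypothesis on $N$ gives, for large $n$,
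$$N\le\frac{k^{1+(d-1)/m}}{e^2G}\le\frac{mk}{e}\Big(\frac{k^{d-1}}{eG}\Big)^{1/m}.$$
Hence $\prod_j|A_j|\ge(eG)^k$. If $J'$ blocks are rich, the same product is at most $k^{(d-1)J'}G^k$. Therefore $J'\ge k/((d-1)\ln k)$, and so $J'\ge J$.

Form $Y$ by taking $G$ queries from $A_j$ in each of $J$ rich blocks. By Lemma 1, $g_C|_Y=g|_Y$.

It remains to check that $Y$ is spread. Index the blocks by $\{1,\dots,\kappa\}^d$ and fix $q\in Y$.

- The blocks at index distance at most $1$ from the block of $q$ contain at most $3^dG$ points of $Y$. Each of these points other than $q$ is at distance at least $1/k$ from $q$.
- For $r\ge2$, there are at most $2d(3r)^{d-1}$ blocks at index distance $r$. Their points are at distance at least $r/(2\kappa)$ from $q$.

As $d\ge2$,
$$\sum_{q'\ne q}\frac1{\|q-q'\|}\le3^dGk+4d\,3^{d-1}G\kappa\sum_{r=2}^{\kappa}r^{d-2}\le 3^dGk+4d\,3^{d-1}G\kappa^d\le E.\qquad∎$$

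### Proof of Lemma 4

Add trivial constraints until there are exactly $M=mk$. The program is then described by $P=(M+1)(m+1)(d+1)=\mathcal O(k\ell^2)$ real coefficients.

For each $q\in Y$, place thresholds $\theta$ at spacing $\varepsilon$ across the corresponding side of $\Gamma$. At most $n^2/\varepsilon+2$ thresholds are needed. For each pair $(q,\theta)$, ask whether the constraints at $\beta=q$ are feasible together with $c_0(q)+c(q)\cdot u\le\theta$.

Suppose that two programs with value vectors in $\Gamma$ give the same answers. Then no threshold lies strictly between their values at any $q$, so these values differ by at most $\varepsilon$. It therefore suffices to show that there are at most $n^K$ patterns of answers.

Each question concerns a system $A'u\ge h'$ of $M+1$ inequalities. By Farkas' lemma and Carathéodory's theorem, the system is infeasible exactly when $(0,\dots,0,1)$ is a nonnegative combination of linearly independent rows of $[A'\,|\,h']$. By Cramer's rule, this is decided by the signs of the minors of $[A'\,|\,h']$ with the row $(0,\dots,0,1)$ appended. There are at most $(2M+6)^{m+1}$ such minors. Each is a polynomial of degree at most $m+1$ in the $P$ coefficients.

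Over all pairs $(q,\theta)$ we obtain $e^{\mathcal O(\ell^2)}$ polynomials. By the Warren bound they attain $e^{\mathcal O(P\ell^2)}=e^{\mathcal O(k\ell^4)}$ sign vectors. For large $n$ this is less than $n^K=e^{\Theta(k\ell^5)}$. ∎

### Proof of Lemma 5

Let $\delta=1/(16dE)$, so that $1/n\le\delta\le1$ for large $n$. For $x\in[0,1]^{d-1}$ put $X=(1,x)$. The numbers $X\cdot q$ with $q\in Y$ lie in $[0,d]$, and they cut $[-1,d+1]$ into open intervals, which we call *gaps*. A gap is *wide* if its length is at least $\delta$. The vector
$$v(x,y)=\big(\mathbf 1[\,y<X\cdot q\,]\big)_{q\in Y}$$
is constant as $y$ ranges over a gap.

**Step 1: most queries are isolated.** Call $q\in Y$ *isolated* for $x$ if $|X\cdot(q-q')|\ge\delta$ for all other $q'\in Y$. For uniform $x$ and any $\Delta=(\Delta_0,\dots,\Delta_{d-1})\neq0$, we claim that
$$\Pr\big[\,|X\cdot\Delta|<\delta\,\big]\le\frac{4d\delta}{\|\Delta\|}.$$
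If $|\Delta_j|\ge\|\Delta\|/(2d)$ for some $j\ge1$, this follows by integrating over the $j$-th coordinate of $x$. Otherwise $|\Delta_0|=\|\Delta\|$, and $|X\cdot\Delta|\ge\|\Delta\|/2$ for every $x$. In that case either the probability is zero or the claimed bound exceeds one.

Since $Y$ is spread, each $q$ fails to be isolated with probability at most $4d\delta E=1/4$. The expected number of isolated queries is thus at least $3K/4$.

**Step 2: one observation increases the rank.** Let $W\subset\mathbb R^Y$ be a subspace of dimension less than $K/4$. It contains fewer than $K/4$ of the unit vectors $e_q$.

If $q$ is isolated, the two gaps adjacent to $X\cdot q$ are wide, and their vectors differ by $e_q$. If in addition $e_q\notin W$, then one of these two vectors lies outside $W$. Each gap is adjacent to at most two isolated queries. By Step 1, the expected number of wide gaps whose vector lies outside $W$ is therefore at least $\frac12(\frac{3K}4-\frac K4)=\frac K4$.

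Hence a uniform observation from $\mathcal B$ lies in a wide gap and has $v\notin W$ with probability at least
$$\eta=\frac{K\delta}{4(d+2)}=\Theta(1/\ell).$$

**Step 3: selecting observations.** Let $r=K/4$, which is an integer. Scan the observations in order. Select an observation if it lies in a wide gap and its vector is outside the span of the vectors selected so far. Stop after $r$ selections, and let $\mathcal E_Y$ be the event that $r$ selections are made.

Until the scan stops, each observation is selected with conditional probability at least $\eta$. Moreover $r\le\eta n_1/2$ for large $n$. Comparison with a binomial variable and the Chernoff bound give
$$\Pr[\text{not }\mathcal E_Y]\le e^{-\eta n_1/8}=e^{-\Omega(n/\ell)}.$$

**Step 4: the density bound.** Condition on every $x_i$ and on the gap containing every $y_i$. This determines the selection, and it leaves the $y_i$ independent and uniform on their gaps. Suppose that $\mathcal E_Y$ holds, and condition also on the unselected responses. Then
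$$F_1|_Y=z-\sum_{i\text{ selected}}y_i\,v_i ,$$
where $z$ is a fixed vector and the $v_i$ are fixed, linearly independent $0/1$ vectors.

The selected responses have joint density at most $\delta^{-r}\le n^r$. Choose $r$ coordinates on which the $v_i$ form a nonsingular matrix. Its determinant is a nonzero integer, so these $r$ coordinates of $F_1|_Y$ also have joint density at most $n^r$. The conditional probability that $F_1|_Y\in\Gamma$ is therefore at most
$$(3\varepsilon n)^{r}\le n^{-(4d+8)K/4}=n^{-(d+2)K}.\qquad∎$$

### Proof of Theorem 2

**Normalization.** Choose $(x^\circ,y^\circ)$ and $\sigma>0$ such that the density of $\mu$ is bounded away from zero on $(x^\circ,y^\circ)+\sigma\mathcal B$. Substitute $(x,y)=(x^\circ,y^\circ)+\sigma(x',y')$. Then
$$X\cdot\beta-y=\sigma\,(X'\cdot\beta'-y'),$$
where $\beta'$ has the same slopes as $\beta$ and has intercept $((1,x^\circ)\cdot\beta-y^\circ)/\sigma$. Let $U=\{\beta:\beta'\in[0,1]^d\}$.

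Programs are closed under affine substitutions for $\beta$, under positive scaling of the objective, and under adding affine functions of $\beta$. Also $n^{-4d-11}/\sigma\le\varepsilon$ for large $n$. We may thus assume that $U=[0,1]^d$, that the program expresses $F$ within $\varepsilon$ on $U$, and that
$$\mu=\alpha\,\mathrm{Unif}(\mathcal B)+(1-\alpha)\,\nu$$
for a constant $\alpha>0$ and some distribution $\nu$.

Generate each observation by first choosing a component of this mixture. Except with probability $e^{-\Omega(n)}$, at least $\alpha n/2$ observations come from the uniform component. Condition on such a choice of components and on all observations drawn from $\nu$. Then $F=F_0+F_1$, where $F_0$ is fixed and $F_1$ is as in Lemma 5. Note that $0\le F_1\le(d+1)n$ on $U$.

**A small program confines the loss.** For each spread set $Y$, let
$$\Gamma_Y=F_0|_Y+[-1,n^2-1]^Y.$$
For each $m\le\ell$, apply Lemma 4 to $\Gamma_Y$ and to $-\Gamma_Y$, and reflect the second family of cubes through the origin. Enlarge every cube by $\varepsilon$ on all sides, and translate it by $-F_0|_Y$. This gives a family $\mathcal C_Y$ of at most $2\ell n^K$ cubes of side $3\varepsilon$. The family does not depend on the uniform observations.

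Suppose that a program violates the theorem. Lemma 3 gives a set $C$ of at most $mk$ constraints and a spread set $Y$ such that one of the vectors $\pm g_C|_Y$ is within $\varepsilon$ of $F|_Y$. That vector lies in $\Gamma_Y$. Hence $F_1|_Y$ lies in a cube of $\mathcal C_Y$.

**Union bound.** There are at most $|Q|^K\le n^{dK}$ spread sets. By Lemma 5, the probability that $F_1|_Y$ lies in a cube of $\mathcal C_Y$ for some $Y$ is at most
$$n^{dK}\Big(e^{-\Omega(n/\ell)}+2\ell\, n^{K}n^{-(d+2)K}\Big)=e^{\mathcal O(n/\ell^2)-\Omega(n/\ell)}+2\ell\, n^{-K}=o(1).\qquad∎$$

### Proof of Theorem 3

Lemmas 1 and 3 use only the convexity of the constraints, and Lemma 5 does not involve the program. The normalization replaces $\Sigma$ by another fixed semialgebraic set with convex fibers. So only Lemma 4 needs a new proof.

We may enlarge $C$ to be nonempty and then repeat constraints, so assume that there are exactly $mk$ of them. The subprogram has $P=\mathcal O(k)$ real parameters.

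By Helly's theorem, each feasibility question $(q,\theta)$ is decided by the subsystems consisting of the objective inequality and $m+1$ constraints. By the Tarski–Seidenberg theorem, the feasibility of such a subsystem is decided by the signs of $\mathcal O(1)$ polynomials of degree $\mathcal O(1)$ in the parameters. These constants depend only on $\Sigma$, $m$ and $d$.

There are $n^{\mathcal O(1)}$ polynomials in total. The Warren bound gives $n^{\mathcal O(k)}\le n^K$ patterns of answers, and the rest of the proof is unchanged. ∎

### Proof of Corollary 1

Take a dataset with the property in Theorem 2, and let $Z$ be the Minkowski sum of the segments from $0$ to $(X_i,-y_i)$. Then $F(\beta)=\max_{z\in Z}z\cdot(\beta,1)$.

If $Z=\pi(\Pi)$ with $\pi$ affine, then $-F(\beta)$ is the minimum of $-\pi(u)\cdot(\beta,1)$ over $u\in\Pi$. This is an $(m,N)$-program that expresses $F$ exactly, so Theorem 2 applies. ∎

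### Proof of Lemma 6

Let $\mathbb K$ be the field generated by the coordinates of the $x_i$. Extend $y_1,\dots,y_n$ to a transcendence basis of $\mathbb R$ over $\mathbb K$. In characteristic zero, derivations extend to algebraic extensions. So there are derivations $\partial_1,\dots,\partial_n$ of $\mathbb R$ that vanish on $\mathbb K$ and satisfy $\partial_iy_j=\mathbf 1[i=j]$.

Put $\nabla z=(\partial_1z,\dots,\partial_nz)$. The required vectors are the $\nabla z$, where $z$ ranges over the $(N+1)(m+1)(d+1)$ coefficients of the program.

Every range equals $I(\beta)$ for some rational $\beta$. For this $\beta$ we have $F(\beta)=\sum_{i\in I(\beta)}(X_i\cdot\beta-y_i)$, so $-\nabla(F(\beta))$ is the indicator vector of $I(\beta)$.

By Lemma 1, $F(\beta)=\pm g_{T(\beta)}(\beta)$. A finite LP value lies in the field generated by the entries of the LP. Hence $F(\beta)$ is a rational function, over $\mathbb Q$, of the at most $(m+1)^2(d+1)$ coefficients of the objective and of the constraints in $T(\beta)$. By the chain rule, $\nabla(F(\beta))$ is a linear combination of their vectors $\nabla z$. ∎
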